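# Parallel Speed-Up Without Tuning Is NP-Hard in Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parallel methods for minimizing a smooth nonconvex function plus a separable convex one over a product of $N$ convex sets. Given one suitable proximal weight per block, the Jacobi method reaches an $\varepsilon$-stationary point in about $K=\Delta/\varepsilon$ rounds of gradient evaluations, where $\Delta$ bounds the initial optimality gap. Without these weights, the sequential greedy method needs at most about $NK$ rounds. We prove that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method that lacks the weights can guarantee $N^{1-\delta}K$ rounds, for any $\delta>0$. This holds for randomized methods, with polynomially many parallel evaluations per round, and after any polynomial learning phase. The obstruction is computational: we also give an exponential-time selective algorithm that needs only $\sqrt N K$ evaluations, up to logarithmic factors and a polynomial learning phase.

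## I. Introduction

Many large problems in signal processing and machine learning have the form
$$\min_{x\in X}\ V(x)\triangleq F(x)+G(x),\tag{1}$$
where $F$ is smooth and possibly nonconvex, while the convex function $G$ and the convex set $X$ split over $N$ blocks of variables. Facchinei, Scutari and Sagratella [1] introduced a broad framework for (1), called FLEXA. Each block solves a convex subproblem with its own proximal weight $\tau_i$. A selection rule then decides which blocks move, from a single one (Gauss–Southwell) to all of them (Jacobi).

Two questions are left open in [1]: how much speed-up parallelism can guarantee, and how the $\tau_i$ should be chosen and tuned. These questions are linked. With weights that account for the coupling between blocks, the standard bound on the number of Jacobi rounds is $N$ times smaller than the bound for Gauss–Southwell. Such weights depend on global properties of $F$, so one would like to learn them during the run.

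For smooth, strongly convex problems this can be done efficiently. Multidimensional backtracking [2] loses a factor $O(\sqrt N)$ against the best weights, and online scaling [3] matches them asymptotically. We ask whether the same is possible for the nonconvex problem (1), and we show that it is not. Specifically:

i) unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no untuned polynomial-time method improves the Gauss–Southwell guarantee by a factor $N^\delta$, for any $\delta>0$;

ii) this holds whatever the form of the method, which need not compute weights, move along gradients, or decrease $V$;

iii) it holds even if the method knows a Lipschitz bound for each single block and may spend polynomially many extra rounds on learning; and

iv) with unlimited computation between evaluations, a speed-up of almost $\sqrt N$ is possible.

Approximate stationary points can be computed in polynomial time in our setting. What is hard is to compute them *with few gradient evaluations*. By iv), the usual information-based arguments cannot detect this difficulty.

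Section II defines the problem and the model of computation. Section III states the results, and Section IV illustrates them. Section V discusses earlier work, and Section VI concludes. The proofs are in the Appendix.

## II. Problem Definition

Let $X=X_1\times\dots\times X_N\subseteq\mathbb R^n$ with $N\ge2$, and let $\mathcal N=\{1,\dots,N\}$. We write $x=(x_1,\dots,x_N)$, and $\nabla_iF$ for the gradient with respect to $x_i$.

**Assumptions.** Throughout the paper:

- (A1) each $X_i$ is a nonempty closed convex set;
- (A2) $F$ is continuously differentiable on a neighborhood of $X$;
- (A3) $G(x)=\sum_i g_i(x_i)$, where $g_i$ is convex and continuous on $X_i$;
- (A4) $\nabla_iF$ is $1$-Lipschitz in $x_i$ on $X$ when the other blocks are fixed;
- (A5) $V(x^0)-\inf_XV\le\Delta$ for a given $x^0\in X$.

A4 says that single-block Lipschitz bounds are known and have been normalized by scaling. It puts no restriction on the coupling between blocks.

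**Admissible weights.** Fix $R\ge2$, and put $\|x\|_\tau^2=\sum_i\tau_i\|x_i\|^2$ and $\|x\|_{1/\tau}^2=\sum_i\|x_i\|^2/\tau_i$. A vector $\tau\in[1,R]^N$ is *admissible* if
$$\|\nabla F(y)-\nabla F(x)\|_{1/\tau}\le\|y-x\|_\tau\qquad\forall x,y\in X.\tag{2}$$
This is the usual smoothness condition for a block-diagonal preconditioner.

**Stationarity.** Consider the linearized block subproblem of [1],
$$\min_{y_i\in X_i}\ \nabla_iF(x)^T(y_i-x_i)+\frac{\tau_i}2\|y_i-x_i\|^2+g_i(y_i)-g_i(x_i).\tag{3}$$
Denote its solution by $\hat x_i(x,\tau_i)$ and its optimal value by $-D_i(x,\tau_i)$. Let $\hat x(x,\tau)$ collect the solutions, and let $D(x,\tau)=\sum_iD_i(x,\tau_i)$. We call $x$ *$(\varepsilon,\tau)$-stationary* if
$$\tfrac12\|\hat x(x,\tau)-x\|_\tau^2\le\varepsilon.\tag{4}$$
When $X=\mathbb R^n$ and $G=0$, this reads $\frac12\|\nabla F(x)\|_{1/\tau}^2\le\varepsilon$. We set $K\triangleq\Delta/\varepsilon$ and assume $K\ge1$.

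**Untuned methods.** An untuned method is given $X,G,x^0,R,\Delta$ and $\varepsilon$, but no admissible $\tau$. It may be randomized. In each *round* it queries a batch of points of $X$ and receives $F$ and $\nabla F$ at all of them.

The method has *exponent* $\alpha\in[0,1]$ if there is an integer $b\ge1$ for which the following holds. Its batches contain at most $(NRK)^b$ points. Moreover, for every problem satisfying A1–A5 and every admissible $\tau$, with probability at least $2/3$ it queries an $(\varepsilon,\tau)$-stationary point within
$$N^{\alpha}\log_2^b(NR)\,K+(NR)^b\tag{5}$$
rounds. The second term allows for a learning phase. The method need not recognize which query is stationary.

**Running time.** We measure running time only on *rational problems*, defined as follows:

- $G=0$, $x^0=0$, and all blocks have the feasible set
$$X_i=\Big\{u\in[0,1]^d:\ \sum_cu_c\le B\Big\}\tag{6}$$
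for some integers $B\le d$;
- $F$ is piecewise polynomial with rational coefficients, $F(0)=0$, and $\|\nabla F(0)\|_\infty\le1$.

A method is *polynomial-time* if, on these problems, it is a randomized Turing machine that queries rational points and halts in time polynomial in $n$, $R$, $K$ and the encoding lengths of $\Delta$ and $\varepsilon$. The answers are exact, the machine reads as much of them as it wishes, and their evaluation is free.

## III. Main Results

We begin with two standard bounds, which fix the range of the question.

**Proposition 1.** *Assume A1–A5, and let $\tau$ be admissible.*

*(a) The tuned Jacobi method $x^{k+1}=\hat x(x^k,\tau)$ reaches an $(\varepsilon,\tau)$-stationary point within $K+1$ queries.*

*(b) The Gauss–Southwell method, which picks a block maximizing $D_i(x^k,1)$ and replaces it by $\hat x_i(x^k,1)$, does so within $NK+1$ queries.*

**Proof.** See Appendix A. ∎

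The method in (b) is untuned and sequential, and it has exponent $1$. A perfect tuning rule would have exponent $0$. Our main result is that no efficient rule lowers the exponent at all.

**Theorem 2.** *If some polynomial-time untuned method has exponent $\alpha<1$, then $\mathrm{NP}\subseteq\mathrm{BPP}$. The conclusion holds even if (5) is guaranteed only for rational problems and for admissible weights in $\{1,R\}^N$.*

**Proof.** See Appendix B. ∎

The proof turns a fast method into an algorithm for finding independent sets in a graph whose vertices are the blocks. It has three ingredients.

**Coupling through cliques:** Apart from small corrections, blocks interact only through products taken over cliques. Hence all blocks of an independent set $S$ can be given weight $1$ at once.

**A chain of descent directions:** Each block has many coordinates, and the method can discover only one new useful coordinate per round. Whenever descent along one of them is blocked, the next one becomes a descent direction. A block can therefore be stationary only after placing much of its budget $B$ on descent directions.

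**Fast progress exposes an independent set:** To finish in few rounds, the method must place a large total mass on some coordinate without blocking descent there. The blocks carrying that mass span few cliques, and a Ramsey argument extracts a large independent set from them.

### A. A selective algorithm with unlimited computation

Theorem 2 leaves open whether gradient evaluations simply carry too little information. The next algorithm shows that they carry enough.

It keeps the set $\mathcal H$ of all weight vectors on a dyadic grid that are still under consideration. Each candidate proposes a parallel update of selected blocks. The algorithm follows a proposal whose pairs of blocks and weights are shared by many other candidates. If the step fails, many candidates are refuted together.

Put
$$J=\lceil\log_2R\rceil+1,\qquad m=NJ,\qquad \gamma=\frac1{10\lceil\sqrt m\rceil},\qquad \varepsilon'=\frac{\varepsilon}{2\sum_{k=1}^N1/k}.$$

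---

**Algorithm 1: Selective Algorithm with Elimination**

**Data:** $x=x^0$ and $\mathcal H=\{1,2,4,\dots,2^{J-1}\}^N$.

(S.1): Delete every $h\in\mathcal H$ with $D(x,h)\le\varepsilon/2$. If $\mathcal H=\emptyset$: STOP.

(S.2): For each $h\in\mathcal H$, choose a nonempty $I(h)\subseteq\mathcal N$ with $D_i(x,h_i)\ge\varepsilon'/|I(h)|$ for all $i\in I(h)$. Let $A(h)=\{(i,h_i):i\in I(h)\}$. Let $\pi_{\xi\zeta}$ be the fraction of $h\in\mathcal H$ with $\xi,\zeta\in A(h)$.

(S.3): Choose $h\in\mathcal H$ such that
$$\sum_{\xi,\zeta\in A(h)}\frac{\pi_{\zeta\zeta}+1/m}{\pi_{\xi\zeta}}\le2m|I(h)|.\tag{7}$$
Set $u=\varepsilon'/|I(h)|$. Set $p_i=\dfrac{\gamma u}{D_i(x,h_i)}\big(\hat x_i(x,h_i)-x_i\big)$ for $i\in I(h)$, and $p_i=0$ otherwise.

(S.4): If $V(x+p)\le V(x)-\gamma\varepsilon'/2$, set $x\leftarrow x+p$ and go to (S.1).

(S.5): Query the points $y^j=x+(p_1,\dots,p_j,0,\dots,0)$, where $y^0=x$. Delete every vector of $\mathcal H$ for which (2) fails at some pair $(y^{j-1},y^j)$. Go to (S.1).

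---

**Theorem 3.** *Under A1–A5, Algorithm 1 is well defined and stops after*
$$O\big(\sqrt{NJ}\,\log N\cdot K+N^5J^3\big)$$
*queries. For every admissible $\tau$, one of its iterates is $(\varepsilon,\tau)$-stationary. In particular, it has exponent $1/2$.*

**Proof.** See Appendix C. ∎

Algorithm 1 is deterministic and needs only one query per round. It is impractical because $\mathcal H$ is exponentially large. By Theorem 2, no polynomial-time substitute has the same guarantee unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## IV. Examples and Special Cases

**Example #1 – The role of convexity.** Let $F$ be convex and $C^2$ on $\mathbb R^n$, with scalar blocks. Then (2) says that $H^{1/2}\,\mathrm{diag}(1/\tau_i)\,H^{1/2}\preceq I$ for every Hessian $H$ of $F$. The admissible step-size vectors $(1/\tau_i)_i$ thus form a convex set, which can be searched by cutting planes as in [2]. For $F(x)=cx_1x_2$ with $c>1$, the condition is $\tau_1\tau_2\ge c^2$. Either block may take a unit step, but not both.

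**Example #2 – Finding weights versus competing with them.** Let $F(x)=2\sum x_ix_j-\sum_ix_i$ on $[0,1]^N$, where the first sum runs over the edges of a graph. For $R\ge16N^2$, a set of blocks can have weight $1$ in an admissible vector exactly when it is independent. Maximizing the number of such blocks is therefore NP-hard. This alone says nothing about the number of rounds, since any maximal independent set gives an exact stationary point. Theorem 2 has to exclude every such shortcut.

**Example #3 – Tuning rules.** Theorem 2 covers all polynomial-time versions of FLEXA whose approximants are built from values and gradients, with any rule for selection, step-sizes and weights. It also covers projected AdaGrad [4], hypergradient and quasi-Newton schemes.

Regret analyses typically give bounds of the form $N^\alpha K+(NR)^bK^\theta$ with $\theta<1$. These are excluded too when $\alpha<1$, because
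$$(NR)^bK^\theta\le K+(NR)^{b/(1-\theta)}.$$

**On the stationarity measure.** The condition $D(x,\tau)\le\varepsilon$ implies (4), by Lemma 4 below. Proposition 1 and Theorem 3 are proved for this stronger condition, so all our results hold for either measure.

## V. Related Works

**Parallel and greedy methods:** The analysis in [1] establishes convergence without a rate. Richtárik and Takáč [5] quantify parallel speed-up for convex problems, with weights computed from known structure. Proposition 1 follows the usual analysis of proximal and greedy block methods [6], [7].

**Learning the weights:** The closest works are those of Kunstner, Portella, Schmidt and Harvey [2] and of Gao, Chu, Ye and Udell [3]. Both use convexity in the step-sizes. For weakly convex objectives, online scaling restores convexity by regularizing its feedback with the weak convexity constant, and then competes with the best value of that regularized feedback [8].

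Blockwise adaptive methods with nonconvex guarantees appear in [9], [10]. They do not claim to match every admissible weight vector. Theorem 2 limits what any efficient extension of these methods can achieve on (1).

**Lower bounds:** Chains that reveal one coordinate at a time are standard, for parallel queries [11] and for stationary points [12]. Step 3 of our proof is an argument of this kind. Carmon and Hinder [13] bound the price of unknown parameters in stochastic convex optimization. All of these bounds are information-theoretic.

**Computational hardness:** The link between cliques and polynomial optimization goes back to Motzkin and Straus [14]. Known hardness results concern stronger goals, such as certifying local optimality [15] or reaching stationarity to exponentially small error [16]. Gaps between what unlimited and efficient algorithms can do with the same data are known in learning and statistics [17], [18]. We know of no earlier such gap for the number of gradient evaluations needed to reach a stationary point.

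We rely on the inapproximability theorem of Håstad [19] and Zuckerman [20]. We also use the Ramsey argument of Erdős and Szekeres [21], which was applied algorithmically in [22]. Algorithm 1 borrows the elimination idea of the halving algorithm [23], and its Cauchy–Schwarz step resembles the analysis of Thompson sampling in [24].

## VI. Conclusions

For nonconvex problems of the form (1), admissible weights improve the worst-case guarantee of the sequential greedy method by a factor $N$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, an efficient method that sees only values and gradients cannot recover any fixed power of that factor. A guaranteed speed-up of that size must therefore use additional structure, such as convexity or a known sparsity pattern.

The result concerns the worst case. The hard problems use constraints, blocks of large polynomial dimension, and a polynomially wide range of weights. Theorem 2 makes no claim about smooth unconstrained problems, and we do not claim that the exponent in Theorem 3 is optimal.

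## Appendix

### A. Intermediate results

**Lemma 4.** *Let $x\in X$, $t>0$ and $v=\hat x_i(x,t)-x_i$. Then:*

*(a) $D_i(x,t)\ge\frac t2\|v\|^2$;*

*(b) for $s\in[0,1]$,*
$$s\nabla_iF(x)^Tv+g_i(x_i+sv)-g_i(x_i)\le-s\big(D_i(x,t)+\tfrac t2\|v\|^2\big);$$

*(c) $D_i(x,\cdot)$ is nonincreasing, and $D_i(x,2t)\ge D_i(x,t)/2$.*

**Proof.** The objective in (3) is $t$-strongly convex and vanishes at $x_i$, which gives (a). Part (b) is an equality for $s=1$, and it follows for smaller $s$ from the convexity of $g_i$. Monotonicity is clear from (3). For the last claim, test (3) with weight $2t$ at $x_i+v/2$ and use (b). ∎

**Proof of Proposition 1.** If $x^k$ is not $(\varepsilon,\tau)$-stationary, then $D(x^k,\tau)>\varepsilon$ by Lemma 4(a). By (2) and the descent lemma, the Jacobi step lowers $V$ by at least $D(x^k,\tau)$. By A4 and Lemma 4(c), the Gauss–Southwell step lowers it by at least $\max_iD_i(x^k,1)>\varepsilon/N$. Both claims now follow from A5. ∎

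The remaining lemmas concern a simple graph $\Gamma$ on $\mathcal N$. Fix an integer $q\ge20$, take $N$ large, and set
$$a=\lceil N^{1/q^2}\rceil,\qquad\rho=a^{-5q},\qquad M=2a^{6q}.$$

For $z\in[0,1]^N$, let $\ell(z)=\sum_iz_i$. For $A\subseteq\mathcal N$, let $z_A$ agree with $z$ on $A$ and vanish elsewhere. Define
$$C(z)=\sum_{(i_1,\dots,i_q)}z_{i_1}\cdots z_{i_q},\qquad C_i(z)=\frac1q\frac{\partial C}{\partial z_i}(z),\qquad e_i(z)=z_i^2+\sum_{(j,k)}z_jz_k.$$
The first sum runs over the ordered $q$-cliques of $\Gamma$. The last runs over the ordered pairs for which $\{i,j,k\}$ is a triangle. Note that $C(z)=\sum_iz_iC_i(z)$ and $e_i(z)\le\ell(z)^2$.

**Lemma 5.** *$C_i(z)\le e_i(z)^{(q-1)/2}$.*

**Proof.** Let $Y_{jk}=\sqrt{z_jz_k}$ if $\{i,j,k\}$ is a triangle, and $Y_{jk}=0$ otherwise. The monomials of $C_i$ correspond to the ordered $(q-1)$-cliques among the neighbors of $i$. Each of them occurs as a closed walk in the expansion of $\mathrm{tr}\,Y^{q-1}$, whose terms are nonnegative. Since $Y$ is symmetric,
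$$C_i(z)\le\mathrm{tr}\,Y^{q-1}\le(\mathrm{tr}\,Y^2)^{(q-1)/2}\le e_i(z)^{(q-1)/2}.\qquad∎$$

**Lemma 6.** *Given at least $a^r$ vertices that contain no $(r+1)$-clique, where $r\ge1$, one can find an independent set of size $a$ in polynomial time.*

**Proof.** We use induction on $r$; the case $r=1$ is trivial. If some vertex has at least $a^{r-1}$ neighbors in the set, these neighbors contain no $r$-clique, and we recurse on them. Otherwise, repeatedly pick a vertex and delete it together with its neighbors. Each pick removes at most $a^{r-1}$ vertices, so at least $a$ are picked. ∎

Call a vertex set *thin* if it has at least $a^q$ vertices and contains no $q$-clique. Let $Z(z)$ be the random set that contains each vertex $i$ independently with probability $N^{-2}+\rho z_i$. This probability lies in $[N^{-2},\frac12]$.

**Lemma 7.** *If $\ell(z_A)\ge M$ and $C(z_A)\le N^4$, then $Z(z)\cap A$ is thin with probability at least $1/2$.*

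**Proof.** Let $Z'$ contain each $i$ independently with probability $\rho z_i$. The two sets can be coupled so that $Z'=Z(z)$ with probability at least $1-1/N$.

The expected number of ordered $q$-cliques in $Z'\cap A$ is $\rho^qC(z_A)\le N^{-5}N^4=1/N$. The size of $Z'\cap A$ has mean $\mu\ge\rho M=2a^q$ and variance at most $\mu$. By Chebyshev's inequality, it is below $a^q$ with probability at most $4/\mu\le2a^{-q}$. The three failure probabilities sum to less than $1/2$. ∎

### B. Proof of Theorem 2

We use the following result [19], [20]: *for every $\eta>0$, it is NP-hard to approximate the maximum independent set of an $N$-vertex graph within a factor $N^{1-\eta}$.*

Suppose a polynomial-time method has exponent $1-\delta$, with $\delta\in(0,1]$ and constant $b$. Fix an integer $q\ge20/\delta$. Below, "large $N$" and the constants in $O(\cdot)$ depend only on $\delta$, $q$ and $b$.

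We construct a randomized polynomial-time algorithm with the following property. Whenever $\Gamma$ has an independent set $S$ with $|S|\ge N/a$, the algorithm finds an independent set of size $a$ with probability at least $1/3$.

This suffices. If no such $S$ exists, a single vertex is within a factor $N/a$ of the optimum. If $S$ exists, so is a set of size $a$, and repetition amplifies the success probability. Since $N/a\le N^{1-1/q^2}$, we obtain $\mathrm{NP}\subseteq\mathrm{BPP}$.

Fix such an $S$, and let $\bar S=\mathcal N\setminus S$.

**Parameters.** Set
$$R=N^{2q},\qquad B=(NR)^b,\qquad T=\Big\lfloor\frac{NB}{4aM}\Big\rfloor,\qquad\Delta=M^2NB,\qquad\varepsilon=\frac{N}{2^{19}a}.$$
Then $K=2^{19}aM^2B$ and $T\le B^2$. Since $a^2M^3=O(N^{19/q})$ and $19/q<\delta$, the bound (5) is at most $T$ for large $N$.

Let $Q=(NRK)^b$, and let $W$ be the least power of two with $W\ge12\,TQN^3B$. Use the feasible sets (6) with $d=TW$. All these numbers are polynomially bounded in $N$.

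View $x\in X$ as an $N\times d$ matrix whose rows are the blocks. Split the columns into $T$ groups of size $W$, and choose a column $c_t$ from group $t$, uniformly and independently. Write $z^t\in[0,1]^N$ for column $c_t$ of $x$.

**The simulated function.** Let $\chi$ be the $C^1$ function that equals $0$ on $(-\infty,1]$, equals $1$ on $[2,\infty)$, and is cubic in between. Put $\chi_1=1$ and $\Lambda_1=\ell(z^1)/4$. For $t\ge2$, put
$$\chi_t=\chi\big(N^2(\ell(z^{t-1})+\ell(z^t))\big),\qquad\Lambda_t=\sum_iz_i^t\,e_i(z^{t-1}).$$
Define
$$f_t=\chi_t\Big(\frac{C(z^t)}q-\Lambda_t\Big),\qquad\Phi=\sum_{t=1}^Tf_t.$$
The function $\Phi$ does not depend on $S$. Since $q$ is fixed, $\Phi$ and $\nabla\Phi$ can be evaluated exactly at rational points in polynomial time.

For $t\ge2$, call $\{x\in X:\ell(z^{t-1})+\ell(z^t)\le2N^{-2}\}$ the *cutoff zone* of $f_t$. Outside it, $\chi_t=1$ locally. Inside it, $C(z^t)/q-\Lambda_t$ and its first and second partial derivatives are $O(N^{-6})$, $O(N^{-4})$ and $O(N^{-2})$, respectively, because all its monomials have degree at least three. By the product rule, the partial derivatives of $f_t$ satisfy
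$$|\partial f_t|=O(N^{-4}),\qquad|\partial^2f_t|=O(N^{-2})\qquad\text{in the cutoff zone.}\tag{8}$$

**The true function.** The function $\Phi$ may take values too low for A5, so we add a barrier that depends on $S$. Let
$$P(z)=\Pr\big[Z(z)\cap\bar S\text{ is thin}\big].$$
This is a polynomial in $(z_i)_{i\in\bar S}$, affine in each variable, whose first and second partial derivatives are at most $2$ in absolute value.

Let $P_1$ and $P_0$ be the corresponding probabilities conditioned on $i\in Z(z)$ and $i\notin Z(z)$. Then $\partial P/\partial z_i=\rho(P_1-P_0)$ and $P\ge N^{-2}(P_0+P_1)$. Hence
$$|\partial P/\partial z_i|\le N^2P.\tag{9}$$

Let $\omega=N^{-9}$. Define $\psi(s)=0$ for $s\le\omega$, $\psi(s)=(s-\omega)^2/(2\omega)$ on $[\omega,2\omega]$, and $\psi(s)=s-3\omega/2$ for $s\ge2\omega$. Finally, set
$$F=\frac1{16}\Big(\Phi+N^4\sum_{t=1}^T\psi(P(z^t))\Big),\qquad
\tau_i=\begin{cases}1,&i\in S,\\R,&i\in\bar S.\end{cases}$$
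We have $P(0)\le\Pr[|Z(0)|\ge a^q]\le N^{-a^q}<\omega$. Therefore $F(0)=0$ and $\|\nabla F(0)\|_\infty=1/64$, so the problem is rational.

**Step 1: A1–A5 hold and $\tau$ is admissible.** A1–A3 are clear. Since $F$ is $C^1$ and piecewise polynomial, Lipschitz bounds on its gradient follow from bounds on the Hessians of the pieces.

Let $I$ be any independent set, and consider the Hessian of $f_t$ with respect to the blocks in $I$. A clique meets $I$ in at most one vertex. So, outside the cutoff zone, the only terms of $f_t$ that are not affine in these blocks are $-z_i^t(z_i^{t-1})^2$ for $i\in I$. They give disjoint $2\times2$ Hessian blocks of norm at most $4$. Inside the zone, the norm is $O(1/N)$ by (8). Each column occurs in at most two terms $f_t$, so the Hessian of $\Phi$ with respect to the blocks in $I$ has norm at most $8$.

First take $I=\{i\}$. The Hessian of the barrier with respect to block $i$ is diagonal. Since $P$ is affine in $z_i$, (9) bounds its entries by
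$$N^4\psi''(P)\,(\partial P/\partial z_i)^2\le N^4\omega^{-1}(2N^2\omega)^2=4/N.$$
This proves A4.

Next take $I=S$. The barrier does not depend on these blocks, so $\nabla_SF$ is $\frac12$-Lipschitz in $x_S$. All second partial derivatives of $F$ are $O(N^{q-2})$, and each row of the Hessian has at most $3N$ nonzero entries. Thus $\nabla F$ is $L$-Lipschitz with $L=O(N^{q-1})\le\sqrt R/4$. Write $p=y-x$, and move first the blocks in $S$ and then the others. We get
$$\|\nabla F(y)-\nabla F(x)\|_{1/\tau}\le\Big(\frac12+\frac L{\sqrt R}\Big)\|p_S\|+L\|p_{\bar S}\|\le\|p\|_\tau,$$
which is (2).

For A5, call $t$ *heavy* if $\ell(z^t_{\bar S})\ge M$. For heavy $t$ we have $\chi_t=1$. By Lemma 7, either $C(z^t)>N^4$ or $P(z^t)\ge1/2$. In both cases,
$$C(z^t)/q+N^4\psi(P(z^t))\ge N^4/q\ge2N^3.$$
This offsets both $\Lambda_t$ and $\Lambda_{t+1}$, each of which is at most $N^3$.

Now suppose that neither $t-1$ nor $t$ is heavy. Every triangle has at least two vertices in $\bar S$, so
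$$\Lambda_t\le(1+M^2)\,\ell(z^t)+2M^2\ell(z^{t-1}).$$
Summing these bounds, and including $\Lambda_1$, gives
$$16F\ge-4M^2\sum_t\ell(z^t)\ge-4M^2NB.$$
This proves A5.

**Step 2: points that are not stationary.** Define the slopes $s_i^t=-\partial\Phi/\partial z_i^t$ and the sets $U_t=\{i:s_i^t>0\}$. Call $x$ *revealing* if, for some $t$,
$$P(z^t)\ge\omega\qquad\text{or}\qquad\ell(z^t_{U_t})\ge M.\tag{10}$$
Near a non-revealing point, $F=\Phi/16$. Say that $x$ *touches* a column if the entries of that column sum to at least $N^{-2}/2$.

*Claim: a non-revealing $x\in X$ that does not touch $c_T$ is not $(\varepsilon,\tau)$-stationary.*

Fix a block $i$. Since $e_i(z^T)\le\ell(z^T)^2<1/4$, there is a first $t$ with $e_i(z^t)<1/4$. In particular, $z_i^t<1/2$. If $t\ge2$, then $e_i(z^{t-1})\ge1/4$. In that case $\ell(z^{t-1})\ge1/2$, so $x$ lies outside the cutoff zone of $f_t$.

By Lemma 5, for $t=1$ as well as for $t\ge2$, the term $f_t$ contributes at least $1/4-(1/4)^{(q-1)/2}$ to $s_i^t$. The term $f_{t+1}$, if present, contributes a nonnegative amount outside its cutoff zone and $O(N^{-4})$ inside it. Thus every block $i$ has an index $t$ with
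$$z_i^t<1/2\qquad\text{and}\qquad s_i^t\ge1/8.\tag{11}$$

Let $\mu_i=\sum_{t:\,i\in U_t}z_i^t$ be the mass that block $i$ places on positive slopes. Since $x$ is not revealing, $\sum_i\mu_i\le TM\le NB/(4a)$. So at most $N/(2a)$ blocks have $\mu_i>B/2$, and at least $N/(2a)$ blocks of $S$ have $\mu_i\le B/2$.

Take one of the latter blocks, and write $u=x_i$, $\hat u=\hat x_i(x,1)$ and $\sigma=-\nabla_iF(x)$. The vector $\hat u$ is the projection of $u+\sigma$ onto (6). Hence
$$\hat u_c=\min\{1,\max\{0,u_c+\sigma_c-\lambda\}\}$$
for some $\lambda\ge0$, and $\sum_c\hat u_c=B$ if $\lambda>0$. There are three cases.

- If $\lambda\le2^{-8}$, the column $c=c_t$ from (11) has $\sigma_c\ge2^{-7}$ and $u_c<1/2$. So $\hat u_c-u_c\ge2^{-8}$.
- If $\lambda>2^{-8}$ and some $c$ has $\sigma_c\le0$ and $\hat u_c>0$, then $u_c-\hat u_c\ge\lambda>2^{-8}$.
- Otherwise, the whole mass $B$ of $\hat u$ lies on the columns with $\sigma_c>0$. There are at most $T$ such columns, and $u$ has mass $\mu_i\le B/2$ on them. So $\|\hat u-u\|\ge B/(2\sqrt T)\ge1/2$.

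In all cases $\|\hat u-u\|\ge2^{-8}$. Therefore
$$\tfrac12\|\hat x(x,\tau)-x\|_\tau^2\ge\frac12\cdot\frac N{2a}\cdot2^{-16}=2\varepsilon,$$
which proves the claim.

**Step 3: the last column stays hidden.** The *simulated run* executes the method with answers computed from $\Phi/16$. It is stopped after $T$ rounds, or earlier if the method exceeds its bound on time or batch size. We show that, with probability at least $5/6$, none of its queries touches $c_T$.

Consider an auxiliary run with the same random bits and stopping rules, in which round $k$ is answered from $\frac1{16}\sum_{t\le k}f_t$. Its queries in round $k$ depend only on the random bits and on $c_1,\dots,c_{k-1}$.

A feasible point has total mass at most $NB$, so it touches at most $2N^3B$ columns. A given query in round $k$ therefore touches one of $c_k,\dots,c_T$ with probability at most $2N^3B/W$. By a union bound over at most $TQ$ queries, with probability at least $5/6$ this never happens.

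On that event, every $f_t$ with $t>k$ vanishes near every query of round $k$. By induction on $k$, the auxiliary and simulated runs then coincide, and $c_T$ is never touched.

**Step 4: the reduction.** Suppose the simulated run has no revealing query. Then it coincides with the first $T$ rounds of the run on $F$ with the same random bits. If it also never touches $c_T$, then by Step 2 the run on $F$ fails to meet (5).

By Step 1, that failure has probability at most $1/3$ for every choice of $c_1,\dots,c_T$. Together with Step 3, this shows that the simulated run contains a revealing query with probability at least $1/2$.

Our algorithm draws $c_1,\dots,c_T$ and performs the simulated run. For each query and each $t$, it computes $U_t$ and draws $N^{10}$ independent copies $Z$ of $Z(z^t)$. It applies the procedure of Lemma 6, with $r=q$, to each $Z$ and to each $Z\cap U_t$. It returns any independent set of size $a$ that it finds. This takes polynomial time and does not use $S$.

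It remains to show that a revealing query leads to success. We treat the two cases of (10).

- Suppose $P(z^t)\ge\omega$. Then $Z\cap\bar S$ is thin with probability at least $N^{-9}$. Since $S$ is independent, $Z$ then contains no $(q+1)$-clique, and it has at least $a^q$ vertices. So Lemma 6 applies to $Z$.
- Suppose $\ell(z^t_{U_t})\ge M$. Then $x$ is outside the cutoff zones of $f_t$ and $f_{t+1}$, so $s_i^t\le3N^2-C_i(z^t)$. It follows that
$$C(z^t_{U_t})\le\sum_{i\in U_t}z_i^tC_i(z^t)\le3N^3\le N^4.$$
By Lemma 7, $Z\cap U_t$ is thin with probability at least $1/2$, and then Lemma 6 applies to it.

In either case, one of the $N^{10}$ samples succeeds with probability at least $1-e^{-N}$. The overall success probability is at least $(1-e^{-N})/2\ge1/3$. ∎

### C. Proof of Theorem 3

**The algorithm is well defined.** In (S.2), sort the numbers $D_i(x,h_i)$ in decreasing order. If the $k$-th were below $\varepsilon'/k$ for every $k$, their sum would be below $\varepsilon/2$, contrary to (S.1). So, for some $k$, the first $k$ blocks can serve as $I(h)$.

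For (S.3), let $\bar k\ge1$ be the average of $|I(h)|$ over $\mathcal H$. There are $m$ possible pairs $(i,h_i)$, and $\sum_\zeta\pi_{\zeta\zeta}=\bar k$. The average over $\mathcal H$ of the left side of (7) is
$$\sum_{\xi,\zeta:\ \pi_{\xi\zeta}>0}\Big(\pi_{\zeta\zeta}+\frac1m\Big)\le m\bar k+m\le2m\bar k.$$
The last quantity is the average of the right side, so some $h$ satisfies (7). All queried points are feasible, because $\gamma u/D_i(x,h_i)\le1$.

**A rejected step deletes many candidates.** Fix the chosen $h$, and let $I=I(h)$. For $i,j\in I$, write $\pi_{ij}$ for $\pi_{(i,h_i)(j,h_j)}$. Put $\eta=1/(4m^2N)$. From (7),
$$\sum_{i,j\in I}\frac{\pi_{jj}}{\pi_{ij}}\le2m|I|\qquad\text{and}\qquad\pi_{ij}\ge2\eta.\tag{12}$$
By Lemma 4(a) and $D_i(x,h_i)\ge u$,
$$h_i\|p_i\|^2\le2\gamma^2u.\tag{13}$$

Suppose that (S.5) is executed and deletes at most a fraction $\eta$ of $\mathcal H$. Let
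$$r^j=\nabla F(y^j)-\nabla F(y^{j-1}),\qquad w_{ij}=\|r_i^j\|/\sqrt{h_i}.$$
Fix $j\in I$. Every surviving $h'$ with $(j,h_j)\in A(h')$ satisfies (2) at the pair $(y^{j-1},y^j)$. Hence
$$\sum_{i\in I:\ (i,h_i)\in A(h')}w_{ij}^2\le h_j\|p_j\|^2\le2\gamma^2u.$$
Sum this over those $h'$, and divide by the size of $\mathcal H$ before the deletion. The coefficient of $w_{ij}^2$ is at least $\pi_{ij}-\eta\ge\pi_{ij}/2$. We obtain
$$\sum_{i\in I}\frac{\pi_{ij}}{\pi_{jj}}\,w_{ij}^2\le4\gamma^2u.$$
Summing over $j$ and using Cauchy–Schwarz with (12) gives $\sum_{i,j\in I}w_{ij}\le\gamma|I|\sqrt{8mu}$. By (13) and $u|I|=\varepsilon'$,
$$\sum_{i,j\in I}\|r_i^j\|\,\|p_i\|\le4\gamma^2\sqrt m\,\varepsilon'.\tag{14}$$

Now apply A4 to each move from $y^{i-1}$ to $y^i$, noting that $\nabla_iF(y^{i-1})=\nabla_iF(x)+\sum_{j<i}r_i^j$. This gives
$$V(x+p)-V(x)\le\sum_{i\in I}\big[\nabla_iF(x)^Tp_i+g_i(x_i+p_i)-g_i(x_i)\big]+\frac12\sum_{i\in I}\|p_i\|^2+\sum_{i,j\in I}\|r_i^j\|\,\|p_i\|.$$
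By Lemma 4(b), (13) and (14), the right side is at most
$$-\gamma\varepsilon'+\gamma^2\varepsilon'+4\gamma^2\sqrt m\,\varepsilon'\le-\gamma\varepsilon'/2.$$
The step would then have been accepted in (S.4), a contradiction. So every execution of (S.5) deletes more than a fraction $\eta$ of $\mathcal H$.

**Counting queries.** Initially $|\mathcal H|=J^N$, so (S.5) is executed at most $1+\eta^{-1}N\ln J=O(N^4J^3)$ times. Each rejected step costs at most $N$ queries. By A5, at most $2\Delta/(\gamma\varepsilon')=O(\sqrt{NJ}\log N\cdot K)$ steps are accepted, at one query each. Hence the algorithm stops, with $\mathcal H=\emptyset$, within the stated number of queries.

Finally, let $\tau$ be admissible, and round each entry up to a power of two to get $\bar\tau\le2\tau$. The vector $\bar\tau$ lies in the initial set $\mathcal H$ and satisfies (2), so (S.5) never deletes it. It is therefore deleted in (S.1), at an iterate $x$ with $D(x,\bar\tau)\le\varepsilon/2$. By Lemma 4(c), $D(x,\tau)\le\varepsilon$. By Lemma 4(a), $x$ is $(\varepsilon,\tau)$-stationary. ∎
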